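# Eliciting Forecasts from Experts with Unknown Interests: Optimal Compensation for Decision Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

When an expert has an interest in the decision that her forecast informs, Boutilier's compensation rules restore truthful reporting, provided her utility is known. We consider a decision maker who knows this utility only to within $\delta$. The decision maker may use any mechanism, including one that randomizes or elicits the utility along with the forecast.

With known utility, the admissible cost functions are the convex ones. We prove a counterpart under uncertainty, in the limit of small loss. A rescaled cost function $G$ is attainable by deterministic mechanisms iff $G-U$ is convex, where $U$ is the decision maker's utility function. For randomized mechanisms, convexity of $G-U/2$ is sufficient, convexity of $G-U/3$ is necessary, and both constants are best possible. The second condition is also sufficient if no three decisions are optimal at the same belief.

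We also determine the minimax loss exactly. If the decision maker's utilities lie in $[0,1]$ and net scores have range $B\ge\delta$, it is $\delta/B$ for deterministic mechanisms and $\delta/(2B)$ for randomized ones. With two decisions or two outcomes, the optimal loss is asymptotic to $\delta/(3B)$.

## 1. Introduction

The people best placed to forecast an event often care about what is done with the forecast. An engineer asked whether a machine will fail knows that her answer may shut down her production line. Her manager may be able to bound how much this matters to her, but will seldom know the amount, or even its sign. Payments tied to the outcome can limit the damage. We ask what form these payments must take and how large they must be.

Boutilier [2] introduced *compensation rules* for this setting. He showed that, when the expert's utility is known, the proper rules are exactly those that cancel this utility and add a score derived from a convex cost function. For utility known only to within $\delta$, he gave curvature conditions on the cost function that bound the decision maker's loss. Strong convexity yields a bound of order at best $\sqrt{m\delta/B}$, with $m$ outcomes and scores of range $B$. He left open the optimal design of the cost function, the value of stochastic policies, and the value of eliciting utility and forecast together.

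Two later papers are closest to ours. Wüthrich, York and Parkes [14] study a binary outcome and mechanisms that ask only for forecasts. They bound the deviation from a target decision function from above and below. Their bounds are linear in the ratio of outside incentives to budget, and match up to logarithmic factors for a family of piecewise-linear targets. Cowgill [4] studies two outcomes and two decisions under a prior. He shows that an exactly truthful forecast-only mechanism must ignore the forecast when it decides, and he characterizes the cost of implementing cutoff rules by joint elicitation. Joint elicitation has also been studied with welfare as the objective [1]. Work on decision scoring rules [8, 9] addresses a different difficulty, namely that the decision affects what is observed.

We treat any finite numbers of outcomes and decisions, and we optimize over all mechanisms. First, we extend Boutilier's characterization to uncertain utility. To hold the loss to a small $\sigma$, the cost function must, to leading order, be a convex function plus $c\delta/\sigma$ times the decision maker's own utility function. The constant is $c=1$ for deterministic mechanisms. For randomized mechanisms, $c=1/3$ is necessary and $c=1/2$ is sufficient, and both are sharp. Second, we replace his loss bounds by the exact minimax loss, for every $B$ and $\delta$. Third, we apply these results to his problem of minimizing expected compensation subject to a bound on loss.

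Two of our upper bounds use known ideas. Paying an expert a fixed share of the principal's utility is classical [13], and Carroll [3] established the robustness of such contracts under moral hazard. Randomizing the share, and analyzing the result by an envelope argument, comes from Peng and Tang [10] and Kambhampati et al. [7]. Peng and Tang prove optimality by exhibiting a single agent against whom no contract does better. That approach is unavailable here, since any one known expert can be handled with no loss. Our contributions are the lower bounds, which track incentives across families of experts, and the mechanism that achieves $1/3$.

Sec. 2 reviews compensation rules. Sec. 3 defines the model and gives three mechanisms. Sec. 4 develops the lower bounds, and Sec. 5 derives the main results, Theorems 10 and 11. Sec. 6 discusses what remains open.

## 2. Background: Compensation Rules

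Let $X$ be a set of $m$ outcomes, and $\Delta(X)$ the set of distributions on it. A *decision maker* (DM) chooses from a set $D$ of $n\ge2$ decisions. Decision $i$ has utility vector $u_i\in\mathbb R^m$, and DM's *utility function* is
$$U(p)=\max_i u_i\cdot p .$$
Let $\pi(p)$ be an optimal decision at $p$, and call $U(p)-u_i\cdot p$ the *regret* of $i$. An expert $E$ has beliefs $p$ and receives utility $b_{ix}$ from decision $i$ under outcome $x$. She is risk neutral. The outcome is always observed and is unaffected by the decision. We write $e_k$ for a unit vector and $\mathbf 1$ for the all-ones vector.

A compensation rule pays $C(r,x)$ for report $r$ under outcome $x$, while DM takes decision $\pi(r)$. It is *proper* if a truthful report maximizes $E$'s total expected utility. Building on the characterization of proper scoring rules [6, 13], Boutilier proved the following.

**Theorem 1** ([2, Thm. 5]). *If $b$ is known, $C$ is proper iff*
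$$C(p,x)=G(p)-G^*(p)\cdot p+G^*_x(p)-b_{\pi(p),x}$$
*for some convex cost function $G$ with subgradient $G^*$.*

When each $b_{ix}$ is known only to within $\delta$, he substitutes an estimate for $b$. If $G$ is strongly convex with factor $\mu$, and DM's utilities lie in $[0,1]$, his argument bounds DM's loss by $O(\sqrt{m\delta/\mu})$ [2, Cor. 20]. Comparing two vertices of the simplex shows that such a score has range at least $\mu$.

He also states bounds linear in $\delta$ [2, Thms. 19 and 22], assuming
$$G(q)\ge G(p)+G^*(p)\cdot(q-p)+\mu\|q-p\|_2 .$$
This cannot hold for all nearby pairs on a segment, since cutting the segment into $k$ short pieces would raise the slope by at least $2k\mu$, for arbitrarily large $k$. So the global hypothesis is never met, and the local one is met only if no decision boundary contains a segment. The variant for local strong convexity [2, Cor. 23], with its stated constants, would give vanishing loss from bounded scores, which Theorem 11 below rules out.

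## 3. Mechanisms for Experts with Unknown Utility

### 3.1 Model Formulation

We assume that every decision is uniquely optimal at some belief. Adding a function of the outcome to DM's utility changes no regret, so after a choice of units we may also assume
$$\min_i u_{ix}=0\ \text{ for every }x,\qquad \max_{i,x}u_{ix}=1 .$$
The problem has *no triple ties* if at most two decisions are optimal at each belief. This holds when $n=2$. It also holds when $m=2$, since the middle one of three concurrent lines is never uniquely highest.

DM knows only that $b_{ix}\in[\underline b_{ix},\underline b_{ix}+\delta]$, where $\delta>0$. Put $v_i=(b_i-\underline b_i)\cdot p$, and call $(p,v)$ the expert's *type*. Every point of $\Delta(X)\times[0,\delta]^n$ is a possible type.

An *offer* is a pair $(y,s)\in\Delta(D)\times\mathbb R^m$. If $E$ takes it, DM draws decision $i$ from $y$ and pays her $s_x-\underline b_{ix}$ under outcome $x$. We call $s$ the *net score*. Her total expected utility is $s\cdot p+y\cdot v$.

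**Definition 2.** A *mechanism* $M$ is a set of offers, together with a utility-maximizing offer *selected* by each type. It is *deterministic* if every lottery $y$ is a point mass. Its *cost function* is
$$G_M(p)=\max_{(y,s)\in M}s\cdot p .$$
Its *loss* is the supremum over types of $U(p)-\sum_i y_i\,u_i\cdot p$, evaluated at the selected offer. Its *stakes* are the supremum of $s_x-s'_x$ over outcomes $x$ and pairs of offers.

All our bounds hold however $E$ breaks ties. Subtracting one vector from every score changes no choice, so a mechanism with stakes at most $B$ may be taken to have scores in $[0,B]^m$. If $\underline b=0$, then $B$ is simply the budget for nonnegative payments.

The definition covers any protocol to which DM can commit and in which $E$ has a best response, since each of her strategies determines a lottery and an expected net score for each outcome. Conversely, DM can run any mechanism by asking for $(p,b)$ and assigning the selected offer. Adding a small multiple of a bounded strictly proper scoring rule then makes a truthful forecast strictly optimal.

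Let $\Phi(p,v)$ be the utility of type $(p,v)$. As usual [5, 11], $\Phi$ is convex, being a maximum of linear functions, and the selected offer supplies a subgradient. Since $0\le y\cdot v\le\delta$, every offer selected at belief $p$ satisfies
$$G_M(p)-\delta\le s\cdot p\le G_M(p). \tag{1}$$

Our running example is the *guessing problem*, in which $X=D$ and $u_i=e_i$. With $n=2$, it describes a manager who wants to stop the line exactly when the machine is faulty.

### 3.2 Sharing Rules

The simplest mechanism lets $E$ choose the decision and gives her a fixed share of DM's utility. This is Boutilier's rule with cost function $BU$ and estimate $\underline b$.

**Observation 3.** *For $B>0$, the offers $(e_i,Bu_i)$, $i\in D$, have stakes $B$, cost function $BU$, and loss at most $\delta/B$.*

Indeed, if $E$ chooses $i$, then $Bu_i\cdot p+\delta\ge BU(p)$.

Randomizing the share halves this bound. Let $\theta$ be uniform on $[0,2B]$. In the *random share* mechanism, $E$ submits a measurable plan $i(\theta)\in D$ and receives the offer
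$$y_j=\Pr[i(\theta)=j],\qquad s=\mathbb E[\theta\,u_{i(\theta)}].$$

**Proposition 4.** *The random share mechanism has stakes at most $B$, cost function $BU$, and loss at most $\delta/(2B)$.*

*Proof.* The first two claims follow from $\mathbb E\theta=B$. A plan is optimal for type $(p,v)$ iff, for almost every $\theta$, the decision $i(\theta)$ attains
$$\psi(\theta)=\max_j(\theta\,u_j\cdot p+v_j).$$
Then $u_{i(\theta)}\cdot p=\psi'(\theta)$ almost everywhere. DM's expected utility is therefore
$$\frac{\psi(2B)-\psi(0)}{2B}\ge\frac{2BU(p)-\delta}{2B}. \qquad\blacksquare$$

When only two decisions are in contention, DM can do better by paying $E$ a premium for accepting a lottery. Fix a target loss $\sigma>0$ and a parameter $\eta\ge0$, and let
$$W(t)=t^2-\tfrac23t^3+\eta t .$$
Note that $W'(t)=2t(1-t)+\eta$ and $W(t)+W(1-t)=\frac13+\eta$. For $i\ne j$ and $t\in[0,1]$, define the offer $o_{ij}(t)$ by
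$$y=te_i+(1-t)e_j,\qquad s=\frac\delta\sigma\big[W(t)u_i+W(1-t)u_j\big]+\delta t(1-t)\mathbf 1 .$$
Thus $o_{ij}(t)=o_{ji}(1-t)$. For $0\le\varepsilon\le\frac12$, put
$$\kappa(\varepsilon)=\int_\varepsilon^{1-\varepsilon}2t(1-t)\,dt=\tfrac13-2\varepsilon^2+\tfrac43\varepsilon^3 .$$

**Proposition 5.**

*(a) If $n=2$ and $\sigma\le\frac12$, the offers $o_{12}(t)$ with $\eta=0$ and $t\in[\sigma,1-\sigma]$ have loss at most $\sigma$ and stakes at most $\delta\kappa(\sigma)/\sigma$.*

*(b) Suppose there are no triple ties. Put $\eta=\sqrt\sigma$ and $\lambda=(\frac13+\eta)\delta/\sigma$. For all sufficiently small $\sigma$, the set $M$ of all offers $o_{ij}(t)$ has loss at most $\sigma$ and stakes at most $\lambda+\delta/4$. Moreover, $\lambda U\le G_M\le\lambda U+\delta/4$.*

*Proof.* Let $f(t)$ be the utility of $o_{ij}(t)$ to type $(p,v)$. Label the pair so that $z=(u_i-u_j)\cdot p\ge0$. Since $v_i-v_j\ge-\delta$,
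$$
\begin{aligned}
f'(t)&=\frac\delta\sigma\big(2t(1-t)+\eta\big)z+\delta(1-2t)+v_i-v_j\\
&\ge\frac\delta\sigma\Big[2t\big((1-t)z-\sigma\big)+\eta z\Big].
\end{aligned}\tag{2}
$$

(a) DM loses $(1-t)z$. If this exceeds $\sigma$, then $t<1-\sigma$ because $z\le1$, and $f'(t)>0$ by (2). So such a $t$ is not optimal for $E$.

For the stakes, fix $x$ and let $\zeta=u_{1x}-u_{2x}\in[-1,1]$. Along $o_{12}(t)$ we have
$$\frac{ds_x}{dt}=\frac\delta\sigma\,2t(1-t)\zeta+\delta(1-2t).$$
The range of $s_x$ is a maximum of affine functions of $\zeta$, so it is largest at $\zeta=\pm1$. These two cases are symmetric. At $\zeta=1$ the derivative is positive, since $1-t\ge\sigma$, and it integrates to $\delta\kappa(\sigma)/\sigma$.

(b) Each score is $\lambda$ times a convex combination of utility vectors, plus a constant in $[0,\delta/4]$. Each $\lambda u_i$ is available. This gives the claims about the stakes and $G_M$.

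Let $o_{ij}(t)$ be selected, with $z\ge0$. If $i$ is optimal for DM, the loss is $(1-t)z$. Were this greater than $\sigma$, we would have $t<1$ and $f'(t)>0$, a contradiction. This also covers offers that take a suboptimal decision $k$ with certainty, since they can be written as $o_{\pi(p),k}(0)$. Offers that take an optimal decision with certainty lose nothing.

It remains to exclude the case where $0<t<1$ and $i$ has regret $r>0$. Here $f'(t)=0$, so (2) gives $z\le2\sigma/\eta=2\sqrt\sigma$. Comparison with the offer that takes $\pi(p)$ with certainty gives $\lambda r\le5\delta/4$, so $r\le4\sigma$. Hence the three distinct decisions $\pi(p),i,j$ all have regret at most $4\sigma+2\sqrt\sigma$. But the third smallest regret is continuous and positive on the compact set $\Delta(X)$, so this is impossible for small $\sigma$. $\blacksquare$

Suppose our manager has $\delta=0.1$ and tolerates a loss of $0.05$. The three mechanisms use stakes of $2$, $1$ and $0.657$, respectively. We will see that the last figure cannot be improved.

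## 4. Limits on Arbitrary Mechanisms

### 4.1 Crossing a Decision Boundary

Near a boundary, DM must distinguish two experts. One knows that decision $i$ is slightly better but dislikes it, and the other knows that it is slightly worse but favors it. Separating all such pairs forces the slope of the score to rise across the boundary.

**Lemma 6.** *Let $p(z)=p(0)+z\xi\in\Delta(X)$ for $|z|\le Z$. Suppose that $(u_i-u_j)\cdot p(z)=z$, and that $i$ and $j$ are the two best decisions throughout. Let $M$ have loss at most $\sigma$, where $0<\sigma<Z$. Then there are scores $s^+$ and $s^-$, selected by types with beliefs $p(Z)$ and $p(-Z)$ respectively, such that:*

*(a) if $M$ is deterministic, then $(s^+-s^-)\cdot\xi\ge\delta/\sigma$;*

*(b) if $\sigma\le Z/2$, then $(s^+-s^-)\cdot\xi\ge(\delta/\sigma)\,\kappa(\sigma/Z)$.*

*Proof.* For $z>0$, consider the type $(p(z),\delta(\mathbf 1-e_i))$. Let $\Phi_+(z)$ be her utility. For her selected offer, write $w_+(z)=s\cdot\xi$ and $y_+(z)=y_i$. For $z<0$, define $\Phi_-,w_-,y_-$ in the same way from the type $(p(z),\delta e_i)$. Let $s^\pm$ be the scores selected at $\pm Z$.

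The functions $\Phi_\pm$ are convex, with finite nondecreasing subgradients $w_\pm$. So they are Lipschitz on compact subintervals of their domains, and $\Phi_\pm'=w_\pm$ almost everywhere. The loss bound gives
$$y_+(z)\ge1-\sigma/z,\qquad y_-(z)\le\sigma/|z|. \tag{3}$$

Take $z_+>0>z_-$, and put $\ell=z_+-z_-$ and $F=\Phi_+(z_+)-\Phi_-(z_-)$. Neither type prefers the other's offer, so
$$
\begin{aligned}
\ell\,w_+(z_+)&\ge F+\delta\big(2y_+(z_+)-1\big),\\
\ell\,w_-(z_-)&\le F+\delta\big(2y_-(z_-)-1\big).
\end{aligned}\tag{4}
$$

(a) Take $z_\pm=\pm z$ with $\sigma<z\le Z$. By (3), $y_+(z)=1$ and $y_-(-z)=0$. Then (4) and monotonicity give $w_+(Z)-w_-(-Z)\ge\delta/z$. Let $z\downarrow\sigma$.

(b) Let $\varepsilon=\sigma/Z$. For $t\in[\varepsilon,1-\varepsilon]$, take
$$z_+=\frac\sigma{1-t},\qquad z_-=-\frac\sigma t,\qquad\text{so that}\quad\ell=\frac\sigma{t(1-t)} .$$
By (3), $y_-(z_-)\le t\le y_+(z_+)$. Define the absolutely continuous function
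$$Q(t)=\frac{F+\delta(2t-1)}{\ell}.$$
By (4), $w_-(z_-)\le Q(t)\le w_+(z_+)$. Both $z_+$ and $z_-$ increase with $t$, so almost everywhere
$$(\ell Q)'=w_+(z_+)\,z_+'-w_-(z_-)\,z_-'+2\delta\ \ge\ Q\ell'+2\delta .$$
Thus $Q'\ge2\delta/\ell=(\delta/\sigma)\,2t(1-t)$. Integrating,
$$w_+(Z)-w_-(-Z)\ge Q(1-\varepsilon)-Q(\varepsilon)\ge\frac\delta\sigma\,\kappa(\varepsilon). \qquad\blacksquare$$

We next add up these increases along a segment. Call a pair of beliefs $(p,q)$ *generic* if each has a unique optimal decision and no point between them has three optimal decisions.

If $p$ has a unique optimal decision, then $(p,q)$ is generic for almost every $q$. To see this, note that no three utility vectors are collinear, since the middle one would never be uniquely optimal. Each three-way tie therefore lies in a linear subspace of $\mathbb R^m$ of codimension two. A nongeneric $q$ lies either in the span of $p$ and one of these subspaces, or in a hyperplane where two decisions tie. These finitely many proper subspaces meet the simplex in a null set.

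**Lemma 7.** *Fix a generic pair $(p,q)$. Let $M$ have loss at most $\sigma$, and let the score $s$ attain $G_M(p)$. Then, as $\sigma\to0$,*
$$G_M(q)-s\cdot q\ \ge\ \frac\delta\sigma\Big[c\,\big(U(q)-u_{\pi(p)}\cdot q\big)-O(\sqrt\sigma)\Big], \tag{5}$$
*with $c=\frac13$ in general and $c=1$ if $M$ is deterministic. The error term depends only on $u$, $p$ and $q$.*

*Proof.* Let $p_\tau=p+\tau(q-p)$ and $g(\tau)=G_M(p_\tau)-s\cdot p_\tau$. The function $g$ is convex and nonnegative, and $g(0)=0$. Its right derivative $g'$ is therefore nonnegative and nondecreasing.

Let $\tau\mapsto U(p_\tau)$ have kinks at the points $\tau_k\in(0,1)$, with slope increments $\alpha_k>0$. Then
$$U(q)-u_{\pi(p)}\cdot q=\sum_k\alpha_k(1-\tau_k).$$
Exactly two decisions are optimal at each kink. Put $h=\sqrt\sigma$. For small $\sigma$, the intervals $[\tau_k-2h,\tau_k+2h]$ are disjoint and lie in $(0,1)$, and on each of them those two decisions remain the two best.

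Apply Lemma 6 at $\tau_k$, with $\xi=(q-p)/\alpha_k$ and $Z=\alpha_kh$. We obtain scores $s^\pm$, selected at $p_{\tau_k\pm h}$, with
$$(s^+-s^-)\cdot(q-p)\ge\frac\delta\sigma\big(c\alpha_k-O(\sigma)\big).$$
These offers are also available at $p_{\tau_k\pm2h}$, so (1) gives
$$
\begin{aligned}
G_M(p_{\tau_k+2h})-G_M(p_{\tau_k+h})&\ge h\,s^+\cdot(q-p)-\delta,\\
G_M(p_{\tau_k-h})-G_M(p_{\tau_k-2h})&\le h\,s^-\cdot(q-p)+\delta .
\end{aligned}
$$
By convexity, the increment $J_k=g'(\tau_k+2h)-g'(\tau_k-2h)$ satisfies
$$J_k\ge(s^+-s^-)\cdot(q-p)-\frac{2\delta}h\ge\frac\delta\sigma\big(c\alpha_k-O(\sqrt\sigma)\big).$$
Finally, $g(1)\ge\int_0^1g'\ge\sum_k(1-\tau_k-2h)J_k$, which gives (5). $\blacksquare$

### 4.2 Ties Among Many Decisions

With many decisions in contention, the random share is optimal in the worst case. To show this we construct a long sequence of experts. If the loss is too small, each expert earns more than her predecessor by copying her offer. The gains accumulate until the first expert would rather copy the last.

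For $K\ge2$, define the *tree problem* $T_K$ on the complete $K$-ary tree of depth $K^2+K$. The decisions are the leaves, and the outcomes are the nodes other than the root. Set $u_{ix}=1$ if $x$ lies on the path from the root to leaf $i$, including the leaf, and $u_{ix}=0$ otherwise. This satisfies the assumptions of Sec. 3.1. All decisions tie at the uniform belief $\bar p$.

**Lemma 8.** *Let $M$ be a mechanism for $T_K$ with loss at most $\sigma$, and let $0<a\le1$. Suppose that every score selected at a belief in $(1-a)\bar p+a\Delta(X)$ satisfies $\max_xs_x-\min_xs_x\le\beta$, where $a\beta\le\delta$. Then*
$$\sigma\ge a\Big(1-\frac{a\beta}{2\delta}-\frac5{2K}\Big).$$

*Proof.* We build a path $x_1,x_2,\dots$, with $x_k$ at depth $k$. Its first $K$ nodes are arbitrary. At step $\tau=0,\dots,K^2$, the *window* consists of $x_{\tau+1},\dots,x_{\tau+K}$. Let $f_i^\tau$ be the fraction of the window that lies on the path to leaf $i$. Define a type by
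$$p^\tau=(1-a)\bar p+\frac aK\sum_{k=1}^Ke_{x_{\tau+k}},\qquad v_i^\tau=\delta\big(1-(f_i^\tau)^2\big).$$
Let $(y^\tau,s^\tau)$ be her selected offer and $\Phi^\tau$ her utility. Leaf $i$ has regret $a(1-f_i^\tau)$, so
$$y^\tau\cdot f^\tau\ge1-\sigma/a .$$
If $\tau<K^2$, choose as $x_{\tau+K+1}$ a child of $x_{\tau+K}$ whose subtree contains leaves of total probability at most $1/K$ under $y^\tau$.

The window nodes on the path to any leaf form an initial segment of the window. So a leaf outside the chosen subtree has $f_i^{\tau+1}=\max(f_i^\tau-1/K,0)$, and hence
$$v_i^{\tau+1}-v_i^\tau\ge\frac\delta K\Big(2f_i^\tau-\frac1K\Big).$$
A leaf inside the subtree has $f_i^{\tau+1}=f_i^\tau=1$, so it violates this inequality by at most $2\delta/K$. Averaging under $y^\tau$ gives
$$y^\tau\cdot(v^{\tau+1}-v^\tau)\ge\frac\delta K\Big(2\Big(1-\frac\sigma a\Big)-\frac3K\Big).$$
The change from $p^\tau$ to $p^{\tau+1}$ moves probability $a/K$ from one outcome to another, so $s^\tau\cdot(p^{\tau+1}-p^\tau)\ge-a\beta/K$. Since type $\tau+1$ can take the offer of type $\tau$,
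$$\Phi^{\tau+1}-\Phi^\tau\ge\frac1K\Big[2\delta\Big(1-\frac\sigma a\Big)-a\beta-\frac{3\delta}K\Big].$$

On the other hand, type $0$ can take the offer of type $K^2$, so $\Phi^{K^2}-\Phi^0\le a\beta+\delta\le2\delta$. Summing the $K^2$ increments yields
$$2\delta\Big(1-\frac\sigma a\Big)\le a\beta+\frac{5\delta}K ,$$
which is the claim. $\blacksquare$

## 5. Optimal Compensation under Utility Uncertainty

### 5.1 Attainable Cost Functions

By Lemma 7, a loss of $\sigma$ requires a cost function on the scale $\delta/\sigma$. We characterize the shapes that are possible on this scale.

**Definition 9.** A continuous function $G:\Delta(X)\to\mathbb R$ is *attainable* if there are numbers $\sigma_k\downarrow0$ and mechanisms $M_k$, with loss at most $\sigma_k$, such that $(\sigma_k/\delta)G_{M_k}\to G$ pointwise. It is *deterministically attainable* if the $M_k$ can be chosen deterministic.

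**Theorem 10.** *Let $G$ be continuous.*

*(a) $G$ is deterministically attainable iff $G-U$ is convex.*

*(b) If $G-\frac12U$ is convex, then $G$ is attainable. If $G$ is attainable, then $G-\frac13U$ is convex.*

*(c) If there are no triple ties, then $G$ is attainable iff $G-\frac13U$ is convex.*

*(d) For every $c<\frac12$, there is a decision problem in which $cU$ is not attainable.*

*Proof. Sufficiency in (a)–(c).* Observation 3 with $B=\delta/\sigma$ attains $U$. Proposition 4 with $B=\delta/(2\sigma)$ attains $\frac12U$. Proposition 5(b) attains $\frac13U$ when there are no triple ties.

Suppose $H=G-cU$ is convex, for the relevant $c$. Being continuous and convex, $H$ is a uniform limit of functions $p\mapsto\max_{h\in\mathcal H_k}h\cdot p$, with each $\mathcal H_k\subset\mathbb R^m$ finite. Replace each offer $(y,s)$ of the $k$th mechanism by the offers
$$\big(y,\ s+(\delta/\sigma_k)h\big),\qquad h\in\mathcal H_k .$$
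The expert optimizes over $(y,s)$ and $h$ separately, so the loss bound is preserved. The rescaled cost functions now converge to $cU+H$.

*Necessity in (a)–(c).* Let $c$ be as in Lemma 7. Take beliefs $q_0,q_1$ with midpoint $p$ such that $(p,q_0)$ and $(p,q_1)$ are generic. Add (5) for these two pairs, using the same $s$, then multiply by $\sigma_k/\delta$ and pass to the limit. This gives
$$G(q_0)+G(q_1)-2G(p)\ge c\big[U(q_0)+U(q_1)-2U(p)\big].$$
Such pairs $(q_0,q_1)$ are dense. So the continuous function $G-cU$ is midpoint convex, and hence convex.

*Part (d).* Suppose $cU$ is attainable in $T_K$, with $c<\frac12$. By (b), $c\ge\frac13$. Put $a_k=2\sigma_k$ and $\hat G_k=(\sigma_k/\delta)G_{M_k}$. Let $\hat s^k$ be $\sigma_k/\delta$ times any score selected in $M_k$ at a belief $p^k\in(1-a_k)\bar p+a_k\Delta(X)$. Then $p^k\to\bar p$, and
$$\hat s^k\cdot q\le\hat G_k(q)\ \text{ for all }q,\qquad \hat s^k\cdot p^k\ge\hat G_k(p^k)-\sigma_k .$$
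Pointwise convergence of finite convex functions is uniform on compact subsets of the relative interior [12, Thm. 10.8], so $\hat G_k(p^k)\to cU(\bar p)$.

The first inequality, applied at the vertices, bounds the coordinates of $\hat s^k$ from above. The second then bounds them from below. Any limit point $s$ satisfies $s\cdot q\le cU(q)$ on the simplex, with equality at $\bar p$. By homogeneity this holds on the nonnegative orthant, which is a neighborhood of $\bar p$. So $s$ is a subgradient of $q\mapsto c\max_iu_i\cdot q$, and it lies in $c\cdot\mathrm{conv}\{u_i\}\subseteq[0,c]^m$.

For large $k$, Lemma 8 therefore applies with $a=2\sigma_k$ and $\beta=(c+o(1))\delta/\sigma_k$. In the limit it gives $c\ge\frac12-\frac5{2K}$, which is false for large $K$. $\blacksquare$

Theorem 1 allows any convex cost function. Under uncertainty, the limiting cost function must have a kink along each of DM's decision boundaries, at least proportional to the kink of $U$. By (c) and (d), neither constant in (b) can be improved.

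### 5.2 Decision Maker Loss

For a decision problem $u$, let $L_u(B)$ be the infimum of the loss over mechanisms with stakes at most $B$. Let $L_u^{\det}(B)$ be the same infimum over deterministic mechanisms.

**Theorem 11.**

*(a) For every $B>0$, with suprema taken over all finite decision problems,*
$$\sup_uL_u^{\det}(B)=\min\Big(1,\frac\delta B\Big),\qquad
\sup_uL_u(B)=\begin{cases}\dfrac\delta{2B},&B\ge\delta,\\[2mm]1-\dfrac B{2\delta},&B\le\delta.\end{cases}$$

*(b) For $0<\sigma\le\frac12$, the least stakes that permit loss at most $\sigma$ in every problem with two decisions are exactly*
$$\frac\delta\sigma\Big(\frac13-2\sigma^2+\frac43\sigma^3\Big).$$

*(c) For every fixed decision problem, as $B\to\infty$,*
$$L_u^{\det}(B)=(1+o(1))\frac\delta B,\qquad \Big(\frac13-o(1)\Big)\frac\delta B\le L_u(B)\le\frac\delta{2B}.$$
*If there are no triple ties, then $L_u(B)=(\frac13+o(1))\,\delta/B$.*

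*Proof.* In the guessing problem with $n=2$, Lemma 6 applies with $\xi=(\frac12,-\frac12)$ and $Z=1$. Here $(s^+-s^-)\cdot\xi\le B$. This gives the deterministic lower bound in (a) and the lower bound in (b). The matching upper bounds come from Observation 3, the trivial bound of $1$, and Proposition 5(a).

For randomized mechanisms in (a), Proposition 4 gives the upper bound when $B\ge\delta$. When $B<\delta$, let $\rho=B/\delta$. Take the random share mechanism with parameter $\delta$, and replace each offer $(y,s)$ by $(\rho y+(1-\rho)e_1,\rho s)$. The expert's ranking of offers is unchanged. The stakes are at most $B$, and the loss is at most $\rho/2+(1-\rho)$.

For the lower bound, shift the scores into $[0,B]^m$. Apply Lemma 8 with $\beta=B$ and $a=\min(1,\delta/B)$, and let $K\to\infty$. The resulting bound, $a-a^2B/(2\delta)$, is the stated value.

The upper bounds in (c) come from Observation 3 and Propositions 4 and 5(b). For the lower bounds, our normalization provides an outcome $x$ and a decision $j$ with $U(e_x)=1$ and $u_{jx}=0$. Choose $p$ at which $j$ is uniquely optimal, and choose $q$ arbitrarily close to $e_x$ with $(p,q)$ generic. The left side of (5) is at most $B$, while $U(q)-u_j\cdot q$ is arbitrarily close to $1$. So loss at most $\sigma$ requires $B\ge(c-o(1))\delta/\sigma$ as $\sigma\to0$, with $c$ as in Lemma 7. This excludes loss at most $c'\delta/B$ for any fixed $c'<c$ and all large $B$. $\blacksquare$

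The tree problems are very large. When $\sigma$ is small, however, the guessing problem already comes close to the constant $\frac12$.

**Proposition 12.** *Let $\gamma=1-1/n$. In the guessing problem with $n$ decisions, loss at most $\sigma\in(0,\gamma]$ requires stakes*
$$B\ge\frac\delta{2\sigma}\Big(\gamma-\frac{\sigma^2}\gamma\Big).$$

*Proof.* Shift the scores into $[0,B]^n$, and let $\bar p$ be uniform. Define
$$F_i(z)=\Phi\big((1-z)\bar p+ze_i,\ \delta(\mathbf 1-e_i)\big)-\Phi(\bar p,\delta\mathbf 1),\qquad 0<z\le1 .$$
Let $(y,s)$ be the offer selected by the first of these two types. Then $y_i\ge1-\sigma/z$. Also, $w=s_i-s\cdot\bar p$ is a subgradient of the Lipschitz function $F_i$ at $z$, and $w\le\gamma B$. Since $s\cdot\bar p+\delta\le\Phi(\bar p,\delta\mathbf 1)$,
$$F_i(z)\le zw-\delta(1-\sigma/z).$$
Hence $F_i(1)\le\gamma B-\delta(1-\sigma)$, and almost everywhere
$$\big(F_i(z)/z\big)'\ge\delta\,(z^{-2}-\sigma z^{-3}).$$
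Convexity of $\Phi$ gives $\frac1n\sum_iF_i(z)\ge-\delta/n$ for every $z$. Integrating from $z_0=\sigma/\gamma$ to $1$ and averaging over $i$, we obtain
$$\gamma B\ge\delta\Big(\frac\gamma{z_0}-\frac\sigma{2z_0^2}-\frac\sigma2\Big)=\frac{\delta(\gamma^2-\sigma^2)}{2\sigma}. \qquad\blacksquare$$

The worst asymptotic constant among problems with $n$ decisions thus lies between $\frac12(1-\frac1n)$ and $\frac12$. It exceeds $\frac13$ already for $n=4$.

### 5.3 Participation and Expected Compensation

Boutilier proposed minimizing expected compensation subject to a bound on loss. Following [2], say that a mechanism satisfies *weak participation* if every type has nonnegative expected compensation.

Suppose DM has a prior over types under which $p$ has a density, and that the mean belief $p^0$ has a unique optimal decision. We take selections to be measurable. Let
$$V=\mathbb E[U(p)]-U(p^0)$$
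be the value to DM of the expert's information.

**Corollary 13.** *Among mechanisms with loss at most $\sigma$ that satisfy weak participation, the infimum of expected compensation as $\sigma\to0$ is:*

*(a) $(V+o(1))\,\delta/\sigma$ for deterministic mechanisms;*

*(b) between $(V/3-o(1))\,\delta/\sigma$ and $(V/2+o(1))\,\delta/\sigma$ for arbitrary mechanisms;*

*(c) $(V/3+o(1))\,\delta/\sigma$ for arbitrary mechanisms, if there are no triple ties.*

*Proof.* Let $C_0=\delta+\max_{i,x}|\underline b_{ix}|$. By (1), the expected compensation of a type with belief $p$ is within $C_0$ of $G_M(p)$. Participation therefore gives $G_M(p^0)\ge-C_0$. If $s$ attains $G_M(p^0)$, then
$$\mathbb E[G_M(p)]=G_M(p^0)+\mathbb E[G_M(p)-s\cdot p].$$
The last integrand is nonnegative, and $(p^0,p)$ is almost surely generic. Lemma 7 and Fatou's lemma give the lower bounds.

For the upper bounds, take the mechanisms of Sec. 3.2 with $c=1$, $\frac12$ and $\frac13$, respectively. Each has $G_M\ge(c\delta/\sigma)U$, and $(\sigma/\delta)G_M\to cU$ uniformly. Add $C_0\mathbf 1-(c\delta/\sigma)u_{\pi(p^0)}$ to every score. No choice changes, and the new cost function is at least $C_0$ everywhere, so participation holds. Expected compensation is $(cV+o(1))\,\delta/\sigma$. $\blacksquare$

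## 6. Concluding Remarks

We have determined the worst-case cost of uncertainty about an expert's interests. Among deterministic mechanisms, a compensation rule proportional to DM's own utility function is asymptotically optimal in every decision problem, so eliciting the expert's utility brings no gain to leading order. Allowing lotteries as well reduces the asymptotic loss by a factor between two and three, and both ends of this range are sharp.

Several questions remain. The minimax values in Theorem 11(a) and (b) are exact, but the characterization in Theorem 10 concerns the limit of small loss. For a particular problem with triple ties, it also leaves a gap between the necessary and the sufficient condition for randomized mechanisms. We do not know the exact worst-case constant for any fixed $n\ge3$. Finally, our upper bounds hold for any set of utilities contained in a box of width $\delta$, whereas our lower bounds let the uncertainty vary independently across decisions. More structured uncertainty, or competition among several experts, may permit cheaper mechanisms.
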